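# A Sharp Truncation Threshold in Bayesian Graphical Models for Multivariate Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian graphical model for $p$ random functions can be fitted by keeping $M$ principal component scores of each function and giving their covariance a hyper-inverse-Wishart prior. Raising $M$ improves the approximation of the functions. We ask what it does to the posterior of the graph, and find a discontinuous phase transition whose location does not depend on the true graph. For fixed $p$, sample size $n$ and $M\gg\sqrt{n/\log n}$, the posterior concentrates on the empty graph until $M$ reaches about $n/\sqrt p$, and on the complete graph afterwards. At most one value of $M$ lies between the two phases. When $p$ grows, up to the order of $n$, the sharp threshold is $pM^2\log(nM)=n^2\log(n^3/M)$, under both uniform and sparse graph priors. We also give a finite-sample bound, valid for every data set, which shows that the effect occurs at the sizes of EEG studies.

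## 1. Introduction

The hyper-inverse-Wishart law of Dawid and Lauritzen (1993) gives each decomposable Gaussian graphical model a closed-form marginal likelihood. Zhu, Strawn and Dunson (2016) carried this construction over to graphs whose nodes are random functions. They compute with $M$ basis coefficients per function, and choose $M$ by approximation criteria such as the fraction of variance explained. Their discussion raises the sensitivity of the posterior to this choice and proposes to measure it empirically.

Frequentist methods for functional graphs now have a substantial theory, both with truncation (Qiao, Guo and James 2019; Zapata, Oh and Petersen 2022; Zhao et al. 2024) and without it (Waghmare, Masak and Panaretos 2023). The published theory for conjugate graph posteriors concerns scalar nodes. Fitch, Jones and Massam (2014) treat fixed dimension. Niu, Pati and Mallick (2021) prove strong selection consistency for $p=O(n^\alpha)$ with $\alpha<1/3$. Cao, Khare and Ghosh (2019) treat sparse directed graphs in high dimensions. Functional data lead to a different regime, in which a clique with few edges can carry more than $n$ coefficients.

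In this paper we determine what happens to the posterior of Zhu et al. (2016) in that regime. The mechanism is a count of parameters. The empty graph pays for $p$ covariance matrices of order $M$, that is, for about $pM^2/2$ parameters. The complete graph appears to pay for $(pM)^2/2$. However, its marginal likelihood is a matrix-$t$ density, which can also be written as a Gaussian mixture over one covariance matrix of order $n$ (Dawid 1981). It therefore pays for at most about $n^2/2$ parameters. Once $pM^2$ is sufficiently larger than $n^2$, the complete graph is the cheaper model.

We prove that this comparison governs the posterior over all decomposable graphs. Theorem 1 bounds the Bayes factor for arbitrary data. Theorem 2 locates the threshold, with its exact constant, for $p=O(n)$. Theorem 3 shows that for fixed $p$ the posterior passes directly from the empty graph to the complete graph.

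Several related effects are known. Bayes factors can be inconsistent when the dimension is proportional to $n$ (Berger, Ghosh and Mukhopadhyay 2003), and so can posterior means of covariance matrices (Sarkar, Khare and Ghosh 2023). In discrete networks, varying the strength of the prior moves the selected graph between sparse and dense extremes (Steck and Jaakkola 2002; Silander, Kontkanen and Myllymäki 2007). Here the degrees of freedom of the prior stay fixed and only the resolution of the curves changes. To our knowledge, this transition has not been described before.

## 2. Graph Posteriors from Principal Component Scores

### 2.1 Review of the Model

Let $\mathbf f=(f_1,\dots,f_p)$, with $f_j\in L^2(T_j)$, have known mean zero, and let $V=\{1,\dots,p\}$. We observe $n$ independent copies of $\mathbf f$. For $M\le n$, let $U_j$ be the diagonal matrix of the $M$ largest eigenvalues of the sample covariance operator of $f_j$, assumed positive. Let $X_j$ be the $n\times M$ matrix of the corresponding scores. Then $X_j^TX_j=nU_j$, so
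$$P_j=n^{-1}X_jU_j^{-1}X_j^T$$
is an orthogonal projection of rank $M$ in $\mathbb R^n$. For $A\subset V$ put
$$P_A=\sum_{j\in A}P_j,\qquad W_A=I_n+nP_A .$$

We use the prior specification in Section 4.1 of Zhu et al. (2016). Given a decomposable graph $G$, the covariance of the scores is hyper-inverse-Wishart with fixed degrees of freedom $\delta>0$ and scale $U=\mathrm{diag}(U_1,\dots,U_p)$. Let $C_1,C_2,\dots$ be a perfect sequence of cliques of $G$, with possibly empty separators $S_2,S_3,\dots$. The marginal likelihood is $\prod_i m(C_i)/\prod_i m(S_i)$, where, with $d=|A|M$,
$$m(A)=\pi^{-nd/2}|U_A|^{-n/2}e^{g(d)}|W_A|^{-(\delta+n+d-1)/2},\qquad g(d)=\sum_{i=0}^{d-1}\log\frac{\Gamma\{(\delta+n+i)/2\}}{\Gamma\{(\delta+i)/2\}}. \tag{1}$$

The prior mass of $G$ is proportional to $q^{e(G)}$, where $e(G)$ is the number of edges. Zhu et al. (2016) mention two such priors: the uniform prior, $q=1$, and the Bernoulli prior with edge probability $2/(p-1)$, for which $q=2/(p-3)$. We write $\Pi_M$ for the posterior of the graph.

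### 2.2 The Cost of a Graph

*Definition 1.* The *cost* of a set $A\subset V$, with $d=|A|M$, is
$$K(A)=\frac{\delta+n+d-1}{2}\log|W_A|-g(d)-\frac{nd}{2}\log(2e). \tag{2}$$
The cost of a decomposable graph is $K(G)=\sum_iK(C_i)-\sum_iK(S_i)$.

By (1), $m(A)=(2\pi e)^{-nd/2}|U_A|^{-n/2}e^{-K(A)}$. The first two factors contribute equally to every graph, so
$$\Pi_M(G)\propto q^{e(G)}e^{-K(G)} .$$
Write $r=\min(n,d)$ and $s=\max(n,d)$. Let $\bar K(d)$ be the value of (2) when $\log|W_A|$ is replaced by $r\log(1+s)$. It depends only on $n$, $d$ and $\delta$.

*Lemma 1.* *We have $K(A)\le\bar K(|A|M)$, with equality when $|A|=1$. Moreover,*
$$\bar K(d)=\frac{r^2}{4}\{\log(nd)-\psi(r/s)\}+O\{r\log(1+s)\},\qquad \psi(u)=\frac{(1+u)^2\log(1+u)-u}{u^2}. \tag{3}$$
*The function $\psi$ is bounded on $(0,1]$, and the implied constant depends only on $\delta$.*

Thus $\bar K(d)$ grows quadratically until $d=n$ and only logarithmically afterwards. This has a consequence that requires no assumption on the data.

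*Theorem 1.* *For every data set, the log Bayes factor of the complete graph against the empty graph is at least $p\bar K(M)-\bar K(pM)$. If $pM\ge n\ge3$, this bound equals*
$$\tfrac14\{pM^2\log(nM)-n^2\log(npM)\}+O(pM^2+pM\log n+n^2).$$

## 3. The Phase Transition

Theorem 1 compares two graphs. To describe the whole posterior we need a sampling model. Let $\mathcal I$ be the Kullback–Leibler divergence of the law of $\mathbf f$ from the product of its $p$ marginal laws.

*Condition 1.* Each $f_j$ is a centered Gaussian process whose covariance has infinite rank, and $\mathcal I=o(n\log n)$.

For a fixed Gaussian process, $\mathcal I$ is finite exactly when its law is equivalent to the product of its marginals. This is the equivalence assumption of Waghmare et al. (2023). If $\mathbf f$ is Markov over a tree with bounded mutual information on each edge, then $\mathcal I=O(p)$, which is allowed when $p=O(n)$. We assume nothing about eigenvalue decay or eigenvalue gaps.

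### 3.1 A Growing Number of Functions

Here $p$, $M$, $q$ and the law of $\mathbf f$ may depend on $n$.

*Condition 2.* For a constant $\kappa\ge1$, we have $2\le p\le\kappa n$, $\ n^{-\kappa}\le q\le\kappa$, and $n^{1/3}\le M\le n$.

The phase is determined by
$$\rho=\frac{pM^2\log(nM)}{n^2\log(n^3/M)} .$$

*Theorem 2.* *Under Conditions 1 and 2, the following limits hold in probability.*

*(i) Suppose $\limsup\rho<1$. If $u_n\ge1$ and $n\mathcal I=o(u_nM^2\log n)$, then $\Pi_M\{e(G)\ge u_n\}\to0$. In particular, the posterior concentrates on the empty graph if $n\mathcal I=o(M^2\log n)$.*

*(ii) Suppose $\liminf\rho>1$. For each $\varepsilon\in(0,1)$, the posterior concentrates on graphs in which all but at most $\varepsilon p$ nodes lie in cliques of size greater than*
$$k_\varepsilon=\max\{(1-\varepsilon)n/M,\ n^{2-\varepsilon}/M^2\}.$$

For example, let $p$ be proportional to $n$, let $M$ be of order $\sqrt n$, and let $\mathcal I=O(p)$. The threshold is then $pM^2=\frac53n^2$. Below it, a posterior draw has $o(p)$ edges, even if the true graph is connected. Above it, a posterior draw has $p^{2-o(1)}$ edges, even if the functions are independent and the sparse Bernoulli prior is used.

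### 3.2 A Fixed Number of Functions

For fixed $p$ we can identify both phases exactly and treat all truncation levels at once. Let
$$J(z)=\sum_{l\ge1}\frac{z^l}{l(l+1)},\qquad a_p=\frac{\log p}{4}-\frac{1+\sqrt p}{2}\{J(p^{-1/2})-J(p^{-1})\}.$$

*Theorem 3.* *Fix $p\ge2$, $q>0$ and a law of $\mathbf f$ satisfying Condition 1. Let $m_n=o(n)$ satisfy $m_n^2\log n/n\to\infty$. There is a data-dependent integer*
$$\widehat M=\frac{n}{\sqrt p}\Big\{1+\frac{a_p+o_P(1)}{\log n}\Big\}$$
*such that, in probability,*
$$\min_{m_n\le M<\widehat M}\Pi_M(\text{empty graph})\to1,\qquad \min_{\widehat M<M\le n}\Pi_M(\text{complete graph})\to1 .$$
*At $M=\widehat M$, the combined posterior probability of these two graphs tends to one.*

The same data therefore give near certainty of no edges with $\widehat M-1$ scores and near certainty of every edge with $\widehat M+1$ scores.

### 3.3 Consequences for the Choice of Truncation

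Zhu et al. (2016) assume that $M$ is large enough to approximate each function with error of order $n^{-1/2}$. Suppose the $k$th eigenvalue of some $f_j$ is at least of order $k^{-3}$, as it is for Brownian motion and the Ornstein–Uhlenbeck process. An $M$-term expansion then has mean squared error at least of order $M^{-2}$. The required accuracy, read in mean square, forces $M$ to be at least of order $\sqrt n$. By Theorem 3, every such choice gives a posterior concentrated on the empty and complete graphs, whatever the true graph is.

The effect also appears at practical sizes. Their EEG analysis has $n=44$ and $p=64$, so $n/\sqrt p=5.5$, and it keeps between four and seven scores per function. Take these $n$ and $p$, together with $M=7$ and the value $\delta=5$ from their simulations. The exact formula gives
$$64\,\bar K(7)\approx5084,\qquad \bar K(448)\approx4359 .$$
By Theorem 1, the Bayes factor for the complete graph against the empty graph exceeds $e^{700}$ for every data set of this size, including independent noise. We do not claim that their fit lies in the dense phase. It uses unequal truncation levels, and at this sample size a sparse graph prior can outweigh that factor.

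## 4. Discussion

We have shown that approximation accuracy alone is an unsafe guide to truncation in this model. The transition comes from the saturation of the inverse-Wishart complexity penalty at dimension $n$. Polynomially small prior odds per edge do not move it.

The dense phase can be removed by allowing only cliques with $|C|M\le(1-\varepsilon)n$. Step 1 in the proof of Theorem 2 shows that part (i) then holds for every value of $\rho$. This restriction does not restore the edges lost in the sparse phase.

Our results assume a known mean, fully observed functions, a common truncation level and fixed $\delta$. We identify the dense phase with the complete graph only for fixed $p$. The case $p\gg n$, where the graph prior may affect the threshold, remains open, as does the model with measurement error.

## Appendix: Proofs

### A. Definitions and Standard Facts

The positive constants $c$ and $C$ may change between lines. They may depend on $\delta$, $\kappa$ and fixed tolerances, but not on $n$, $p$ or $M$. From Appendix C onward, $n$ is sufficiently large. For a set $A$ we always write $d=|A|M$. We use four standard facts.

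(I) *Perfect numberings.* A perfect sequence of cliques can begin with any clique (Lauritzen 1996, Chapter 2). Number the nodes clique by clique, and let $\mathrm{pa}(v)$ be the set of earlier neighbors of $v$. With $K(v\mid A)=K(A\cup\{v\})-K(A)$, we have $K(G)=\sum_vK(v\mid\mathrm{pa}(v))$.

(II) *Gaussian matrices* (Muirhead 1982, Chapters 3 and 10). A standard Gaussian $n\times M$ matrix is $Z=HS^{1/2}$, where $H$ is a uniform orthonormal frame and $S=Z^TZ$ is independent of $H$. The Cholesky factor of $S$ has independent entries, which are $\chi_n,\dots,\chi_{n-M+1}$ on the diagonal and standard normal below it. If $Q$ is a fixed projection of rank $n-d\ge M$, then $|H^TQH|$ is distributed as a product of independent $\mathrm{Beta}\{(n-d-i)/2,d/2\}$ variables, $0\le i<M$.

(III) *Angular Gaussian density* (Chikuse 1990). For positive definite $W$ and uniform $H$, the variable
$$a_W(H)=|W|^{-M/2}|H^TW^{-1}H|^{-n/2}$$
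has mean one.

(IV) *Gamma function bounds.* We have $\Gamma\{(x+1)/2\}/\Gamma(x/2)\le\sqrt{x/2}$, and for $x\ge\delta$ the logarithms of the two sides differ by $O(1/x)$. For $x>1$, $(\log\Gamma)'(x)\ge\log(x-1)$ and $(\log\Gamma)''(x)\le1/(x-1)$. Consequently,
$$\log\mathbb E(\chi^2_m)^{-t}\le-\int_0^t\log(m-2-2x)\,dx\qquad(0<2t<m-2). \tag{4}$$

### B. Proofs of Lemma 1 and Theorem 1

The matrix $nP_A$ has rank at most $r$ and trace $nd=rs$. The arithmetic–geometric mean inequality gives
$$D(A):=r\log(1+s)-\log|W_A|\ge0,$$
with equality for a single node. The first claim of Lemma 1 follows from
$$K(A)=\bar K(d)-\tfrac12(\delta+n+d-1)D(A). \tag{5}$$

Telescoping each term of $g$ gives
$$g(d)=\sum_{i=0}^{d-1}\sum_{l=0}^{n-1}\log\frac{\Gamma\{(\delta+i+l+1)/2\}}{\Gamma\{(\delta+i+l)/2\}}. \tag{6}$$
By (IV), the $(i,l)$ term differs by $O\{1/(1+i+l)\}$ from the integral of $\frac12\log\{(x+y)/2\}$ over $[i,i+1]\times[l,l+1]$. Hence
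$$g(d)+\frac{rs}{2}\log2=\frac14\{(r+s)^2\log(r+s)-r^2\log r-s^2\log s-3rs\}+O\{r\log(1+s)\}.$$
The first term of $\bar K(d)$ is $\frac12r(r+s)\log s+O\{r\log(1+s)\}$. Substitution gives (3), and $\psi(u)\to3/2$ as $u\to0$.

The log Bayes factor in Theorem 1 is $p\bar K(M)-K(V)$, so that theorem follows from Lemma 1. $\Box$

### C. Lemma 2 and Proof

Let $\mathbb P$ be the law of the sample. Let $\mathbb P_0$ be its law when the $f_j$ keep their marginals but are independent.

*Lemma 2.* *Under $\mathbb P_0$, the $P_j$ are independent uniformly distributed projections of rank $M$. For every event $\mathcal B$,*
$$\mathbb P(\mathcal B)\le\frac{n\mathcal I+\log2}{\log\{1/\mathbb P_0(\mathcal B)\}}. \tag{7}$$

*Proof.* The matrix $P_j$ projects onto the $M$ leading eigenvectors of the Gram matrix of the $n$ observed curves at node $j$. That matrix is $\sum_k\lambda_k\xi_k\xi_k^T$, with $\lambda_k>0$ and independent $\xi_k\sim N(0,I_n)$. The sum of its first $n$ terms is positive definite and has a density, so the Gram matrix has distinct positive eigenvalues almost surely. Its law is invariant under orthogonal conjugation. This proves the first claim.

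The data processing inequality, applied to the indicator of $\mathcal B$, gives $n\mathcal I\ge\mathbb P(\mathcal B)\log\{1/\mathbb P_0(\mathcal B)\}-\log2$. $\Box$

Call an event *negligible* if its $\mathbb P_0$-probability is at most $\exp(-cn^2\log n)$. By (7) and Condition 1, its $\mathbb P$-probability tends to zero. There are only $\exp\{O(n^2)\}$ graphs and subsets of $V$, so unions over these preserve negligibility.

Under $\mathbb P_0$ we write $P_j=H_jH_j^T$ and $Z_j=H_jS_j^{1/2}$ as in (II). For a given $A$, let $Z$ be the $n\times d$ Gaussian matrix formed from the $Z_j$, $j\in A$.

### D. Lemma 3 and Proof

*Lemma 3.* *For each $\varepsilon>0$, outside a negligible event, $K(A)\ge\bar K(d)-\varepsilon n^2\log n$ for all $A\subset V$.*

*Proof.* Fix $A$. Since $\mathbb E_0(ZZ^T\mid H_j,\ j\in A)=nP_A$, Jensen's inequality gives
$$\mathbb E_0\Phi(nP_A)\le\mathbb E_0\Phi(ZZ^T) \tag{8}$$
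for every convex $\Phi$. See Tropp (2012) for comparisons of this type.

*Case $d\le2n$.* Fix a small $\eta>0$, and put $t=\eta n/8$ and $r'=\max(r-\lceil\eta n\rceil,0)$. The determinant $|I+ZZ^T|$ is at least that of a Wishart matrix of order $r'$ with $s$ degrees of freedom. The latter is a product of $r'$ independent chi-squared variables, each with more than $\eta n$ degrees of freedom. Apply (8) to $\Phi(Y)=|I+Y|^{-t}$ and use (4):
$$\mathbb E_0e^{tD(A)}\le(1+s)^{tr}(\eta n/2)^{-tr'}\le\exp(2t\eta n\log n).$$
Thus the event $D(A)>3\eta n\log n$ is negligible. For small $\eta$, (5) gives the claim.

*Case $d>2n$.* Put $t=d/16$ and $\Phi(Y)=|I+Y|^{-t}\exp(t\operatorname{tr}Y/d)$, which is log-convex. Rescaling the Gaussian density gives
$$\mathbb E_0\Phi(ZZ^T)\le(1-2t/d)^{-n(d/2-t)}\prod_{i=0}^{n-1}\mathbb E(\chi^2_{d-i})^{-t}.$$
By (4), the logarithm of each factor in the product is at most
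$$n-\int_0^t\log(d-2x)\,dx=n-t\log d+t+(d/2-t)\log(1-2t/d).$$
Hence $\mathbb E_0\Phi(ZZ^T)\le d^{-nt}e^{nt+n^2}$. Since $\Phi(nP_A)=|W_A|^{-t}e^{nt}$, (8) yields $\mathbb E_0e^{dD(A)/16}\le e^{Cn^2}$. Markov's inequality and (5) finish the proof. $\Box$

### E. Lemma 4 and Proof

Fix $\varepsilon\in(0,1/4)$. We call a set $A$

- *small* if $d+M\le(1-\varepsilon)n$;
- *intermediate* if it is not small and $|A|+1\le n^{2-\varepsilon}/M^2$;
- *large* otherwise, that is, if $|A|+1>k_\varepsilon$.

If $A$ is intermediate, then $M\le2n^{1-\varepsilon}$ and $d\ge n/2$. For such a set put
$$m=\lceil n/\log n\rceil,\qquad\beta^2=n^{1-\varepsilon/2}/d .$$
Call $A$ *flat* if some interval $[\lambda,\lambda e^\beta]$ contains all but at most $m$ eigenvalues of $W_A$.

*Lemma 4.* *The event that some intermediate set is flat is negligible.*

*Proof.* Fix an intermediate $A$. If it is flat, then $\lambda\le2(1+d)$, because $\operatorname{tr}W_A=n(1+d)$. Hence $nP_A$ is within Frobenius distance $C\beta d\sqrt n=Cn^{1-\varepsilon/4}\sqrt d$ of a matrix $aI+Y$, where $Y$ is symmetric of rank at most $m$ and $|a|,\|Y\|\le n^3$. Write $Y$ as a signed sum of $m$ outer products and discretize their entries. This gives a Frobenius $1$-net of such matrices with $\exp(Cmn\log n)=\exp\{O(n^2)\}$ elements.

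Let $\mathcal B$ be the event that $\|S_j-nI\|_F\le1/p$ for all $j\in A$. It is independent of the frames, and on it $\|ZZ^T-nP_A\|_F\le1$. It occurs if every Cholesky factor is entrywise within $n^{-4}$ of $\sqrt nI$. In those intervals, the normal densities in (II) are at least $c$ and the chi densities are at least $e^{-CM}$. Therefore
$$\mathbb P_0(\mathcal B)\ge\exp(-C|A|M^2\log n)\ge\exp(-Cn^{2-\varepsilon}\log n).$$
With $R=Cn^{1-\varepsilon/4}\sqrt d$, it follows that
$$\mathbb P_0(A\text{ is flat})\le e^{Cn^2}\sup_{Y_0}\mathbb P_0(\|ZZ^T-Y_0\|_F\le R). \tag{9}$$

Consider the leading block of $ZZ^T$ of order $n_0=\lfloor n/8\rfloor$. Its Wishart density is largest at $d'I$, where $d'=d-n_0-1\ge d/2$. The gamma factors in its normalizing constant satisfy
$$\Gamma(d'/2+1+l/2)\ge\{d'/(2e)\}^{d'/2}(d'/2)^{l/2},\qquad 0\le l<n_0 .$$
So the density is at most $(d/4)^{-n_0(n_0-1)/4}$. A ball of radius $R$ in dimension $N=n_0(n_0+1)/2$ has volume at most $(CR/\sqrt N)^N$. The supremum in (9) is thus at most
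$$(Cn^{-\varepsilon/4})^Nd^{n_0/2}\le\exp(-cn^2\log n).\qquad\Box$$

### F. Lemma 5 and Proof

Keep $\varepsilon$ as above, set $\theta=\varepsilon/8$, and define
$$L(A)=\begin{cases}\bar K(M)+\frac17|A|M^2\log n,&A\text{ small},\\ \bar K(M),&A\text{ intermediate},\\0,&A\text{ large}.\end{cases}$$

*Lemma 5.* *Let $v\notin A$. Unless $A$ is intermediate and flat,*
$$\mathbb E_0\big[e^{-\theta\{K(v\mid A)-L(A)\}}\,\big|\,P_j,\ j\ne v\big]\le1 .$$

*Proof.* All expectations below are conditional on $P_j$, $j\neq v$. Write $W=W_A$, $H=H_v$ and $\nu=\delta+d+M-1$. By (2),
$$K(v\mid A)=\frac M2\log|W|+\frac{n+\nu}{2}\log|I+nH^TW^{-1}H|-\{g(d+M)-g(d)\}-\frac{nM}{2}\log(2e). \tag{10}$$

*Large sets.* For $y>0$,
$$(n+\nu)\log(1+ny)\ge n\log y+n+\int_0^n\log(\nu+x)\,dx,$$
since the difference is minimized, and vanishes, at $y=1/\nu$. Apply this to the eigenvalues of $H^TW^{-1}H$. By (6) and (IV), we also have
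$$g(d+M)-g(d)\le\frac M2\int_0^n\log\frac{\nu+x}{2}\,dx .$$
Substitution in (10) gives, for every $A$,
$$e^{-K(v\mid A)}\le a_W(H). \tag{11}$$
Fact (III) and Jensen's inequality prove the claim for large $A$.

*Small sets.* For $A=\varnothing$ we have $K(v\mid A)=\bar K(M)$. Otherwise, let $Q$ project onto an $(n-d)$-dimensional subspace of $\ker P_A$, and put $\Lambda=|H^TQH|$. Then $|W|\ge1$ and $I+nH^TW^{-1}H\succeq(1+n)H^TQH$. The difference $\bar K(d+M)-\bar K(d)$ equals (10) with the two determinants replaced by $(1+n)^d$ and $(1+n)^M$. Hence
$$K(v\mid A)\ge\bar K(d+M)-\bar K(d)-\frac{dM}{2}\log(1+n)+\frac{n+\nu}{2}\log\Lambda .$$
The second derivative of $x\mapsto x^2\psi(x/n)$ is $3+2\log(1+x/n)$, which is at most $5$ on $[0,n]$. Since $M\ge\log n$, (3) gives
$$\bar K(d+M)-\bar K(d)-\bar K(M)\ge\tfrac12dM\log(nd)-CdM .$$
Let $t=\theta(n+\nu)/2\le\varepsilon n/4$. Each beta factor of $\Lambda$ has first parameter $\alpha\ge\varepsilon n/2$. By (IV), the logarithm of its moment of order $-t$ is at most $(td/2)/(\alpha-t-1)\le d$. Thus $\mathbb E_0\Lambda^{-t}\le e^{dM}$, and
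$$\mathbb E_0e^{-\theta\{K(v\mid A)-\bar K(M)\}}\le\exp(-\tfrac12\theta dM\log d+CdM).$$
As $d=|A|M\ge n^{1/3}$, the claim follows.

*Intermediate sets.* Let $h_1,\dots,h_M$ be the columns of $H$. Let $W_i$ be the compression of $W$ to the orthogonal complement of $h_1,\dots,h_{i-1}$, which has dimension $n_i=n-i+1$. Given the earlier columns, $h_i$ is uniform on the unit sphere of that complement. Put
$$y_i=h_i^TW_i^{-1}h_i,\qquad b_i=|W_i|^{-1/2}y_i^{-n_i/2}.$$
The complementary minor identity gives $|W_{i+1}|=y_i|W_i|$ and $|H^TW^{-1}H|=\prod_iy_i$. Since $(1+np)^{-1}\le y_i\le1$,
$$a_W(H)=\prod_{i=1}^Mb_i\,y_i^{(M-2i+1)/2}\le(1+np)^{M^2/2}\prod_{i=1}^Mb_i. \tag{12}$$

Let $w_l$ be the eigenvalues of $W_i$. Represent $h_i$ as a normalized Gaussian vector, and use $y^{-n_i/4}\propto\int_0^\infty u^{n_i/4-1}e^{-uy/2}du$ with $u=e^x$. This gives
$$\mathbb E_0(b_i^{1/2}\mid h_1,\dots,h_{i-1})=\frac{\int_{\mathbb R}\prod_l\cosh^{-1/2}\{(x-\log w_l)/2\}\,dx}{\int_{\mathbb R}\cosh^{-n_i/2}(x/2)\,dx}.$$
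The denominator is at least $n^{-1/2}$. Since $A$ is not flat, eigenvalue interlacing shows that for each $x$ at least $m-2M$ of the $w_l$ satisfy $|x-\log w_l|>\beta/2$. Keep the first factor in the numerator for integrability and bound the others. Because $m-2M-1\ge m/2$, the numerator is at most $Ce^{-cm\beta^2}$.

Together with (11) and (12), this yields
$$\mathbb E_0e^{-\{K(v\mid A)-\bar K(M)\}/2}\le\exp(CM^2\log n-cMm\beta^2).$$
The right side is at most one, since
$$Mm\beta^2\ge\frac{n^{2-\varepsilon/2}}{|A|\log n}\ge\frac{M^2n^{\varepsilon/2}}{\log n}.$$
Jensen's inequality replaces the exponent $1/2$ by $\theta$. $\Box$

### G. Proof of Theorem 2

Put
$$B=\tfrac14n^2\log(n^3/M)\ge\tfrac12n^2\log n .$$
By (3), the empty graph has cost $K_0=p\bar K(M)=\{1+o(1)\}\rho B$.

Fix $\varepsilon\in(0,1/4)$, and let $\mathcal E$ be the event that no intermediate set is flat. Take a graph with a perfect numbering, a set $T\subset V$ and $y>0$. Apply Lemma 5 successively from the last node to the first, attaching to each factor the indicator that its parent set is not flat. Markov's inequality then gives
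$$\mathbb P_0\Big[\mathcal E,\ \sum_{v\in T}K(v\mid\mathrm{pa}(v))\le\sum_{v\in T}L(\mathrm{pa}(v))-y\Big]\le e^{-\theta y}. \tag{13}$$
The first three steps bound the cost of a graph according to the size of its largest clique.

*Step 1: every clique has at most $(1-\varepsilon)n/M$ nodes.* All parent sets are small, so $\sum_vL(\mathrm{pa}(v))=K_0+\frac17e(G)M^2\log n$. At most $p^{2k}$ graphs have $k$ edges. By (13) and a union bound, on $\mathcal E$ all such graphs with $e(G)\ge u_n$ satisfy
$$K(G)\ge K_0+\tfrac1{14}e(G)M^2\log n,$$
except with $\mathbb P_0$-probability at most $\exp(-cu_nM^2\log n)$. Their total posterior odds against the empty graph are then at most
$$\sum_{k\ge1}\big(\kappa p^2n^{-M^2/14}\big)^k\to0 .$$

*Step 2: the largest clique has more than $(1-\varepsilon)n/M$ nodes but at most $k_\varepsilon$.* Here $M\le2n^{1-\varepsilon}$ and no parent set is large. Begin the numbering with the largest clique. Its first $\lfloor(1-\varepsilon)n/M\rfloor$ nodes have small parent sets and span at least $cn^2/M^2$ edges. By (13), outside a negligible event, all such graphs satisfy
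$$K(G)\ge K_0+cn^2\log n .$$

*Step 3: some clique has more than $k_\varepsilon$ nodes.* Take that clique as $C_1$. Its dimension $d=|C_1|M$ exceeds both $(1-\varepsilon)n$ and $n^{2-\varepsilon}/M$. By (3), $\bar K(d)\ge(1-3\varepsilon)B$. Lemma 3 then gives $K(C_1)\ge(1-4\varepsilon)B$ outside a negligible event.

Let $\ell(G)$ be the number of nodes that lie in no clique of size greater than $k_\varepsilon$. These nodes are outside $C_1$, and their parent sets are not large. Apply (13) with $T=V\setminus C_1$ and $y=\varepsilon B$. Outside a negligible event, all graphs of this step satisfy
$$K(G)\ge(1-5\varepsilon)B+\ell(G)\bar K(M). \tag{14}$$

*Proof of (i).* Choose $\varepsilon$ with $\limsup\rho<1-6\varepsilon$. Every graph in Steps 2 and 3 then costs at least $K_0+cn^2\log n$. The number of graphs and the weights $q^{e(G)}$ are at most $\exp\{O(n^2)\}$, so these graphs have vanishing total posterior mass. Step 1 covers the remaining graphs. By (7), all the exceptional events have $\mathbb P$-probability tending to zero.

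*Proof of (ii).* We first find a graph $G^\circ$ such that, outside a negligible event,
$$K(G^\circ)-e(G^\circ)\log q\le\tfrac14n^2\log(npM)+\varepsilon B+O(n^2). \tag{15}$$
If $p^2\le\varepsilon n^2/\kappa$, the complete graph works, by Lemma 1 and the bound $-\log q\le\kappa\log n$.

Otherwise, split $V$ into sets $A_0,\dots,A_w$ of sizes as equal as possible. Let $G^\circ$ have cliques $A_0\cup A_l$ for $1\le l\le w$. It has at most $3p^2/w$ edges, so a large constant $w$ makes $-e(G^\circ)\log q\le\varepsilon B/2$. Its cost is
$$K(G^\circ)=\sum_{l=1}^wK(A_0\cup A_l)-(w-1)K(A_0).$$
Each set in this formula has dimension of order $pM$ and larger than $n$, so its value of $\bar K$ is $\frac14n^2\log(npM)+O(n^2)$. Bound the cliques by Lemma 1, and the separator by Lemma 3 with tolerance $\varepsilon/(4w)$. This proves (15).

Since $pM^2/n^2\le3\rho$, we have $\frac14n^2\log(npM)\le B+\frac14n^2\log(3\rho)$. The right side of (15) is therefore at most $(1+\varepsilon)B+o(K_0)$.

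It suffices to prove (ii) for a tolerance $\eta\in(0,1)$ so small that $\liminf\rho>1+\eta$. Take $\varepsilon=\eta/20$. Outside a negligible event, (13) shows that every graph without a clique larger than $k_\varepsilon$ costs at least $K_0-\varepsilon B$. By (14), every other graph with $\ell(G)>\eta p$ costs at least $(1-5\varepsilon)B+\eta K_0$. Both bounds exceed the right side of (15) by at least $\eta B/2$. Summing over graphs as in (i) gives $\Pi_M\{\ell(G)>\eta p\}\to0$. Since $k_\varepsilon\ge k_\eta$, the proof is complete. $\Box$

### H. Proof of Theorem 3

Constants may now depend on $p$ and $q$. For $m_n\le M\le n/(2\sqrt p)$ we have $\rho\le1/4$, and the proof of Theorem 2(i) applies uniformly with $u_n=1$. The exceptional $\mathbb P_0$-probabilities sum over $M$ to at most $\exp(-cm_n^2\log n)$. By (7), the posterior concentrates on the empty graph uniformly over this range. We turn to $M\ge n/(2\sqrt p)$.

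*Step 1: spectral estimates.* Fix $\eta>0$ and put $\tau=1/(4\sqrt p)$. We construct events of $\mathbb P$-probability eventually at least $1-\eta$ on which the following hold. Here $M$ is any sequence with $M/n\to\gamma\in[1/(2\sqrt p),1]$, the set $A$ has $k\ge1$ nodes, and $x=k\gamma$.

(a) $K(A)=\{\min(1,x)^2+o(1)\}\,\frac12n^2\log n$.

(b) The spectral distribution of $P_A$ converges to $\mu$, the $k$-fold free additive convolution of the Bernoulli$(\gamma)$ law.

(c) If $kM\ge(1+\tau)n$, then $\lambda_{\min}(P_A)\ge\lambda_*$, for a constant $\lambda_*>0$.

Claim (a) follows from Lemmas 1–3 and a union bound over $M$, with the tolerance decreasing slowly to zero.

For (b), independent uniform projections are asymptotically free (Collins and Śniady 2006), so the $\mathbb P_0$-expected spectral moments converge to those of $\mu$. Each moment is a $Cn^{-1/2}$-Lipschitz function on $SO(n)^k$. A $b$-Lipschitz function on this group deviates from its mean by more than $t$ with probability at most $2\exp(-cnt^2/b^2)$ (Meckes 2019, Theorem 5.17). A fixed deviation thus has probability at most $e^{-cn^2}$. A union bound over $M$, inequality (7) and a diagonal argument prove (b).

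For (c), note that $k\ge2$ and that $P_A$ increases with $M$. It suffices to take $M=\lceil(1+\tau)n/k\rceil$. For a fixed unit vector $u$, we have $\mathbb P_0(\|P_ju\|^2\le y)\le(eny/M)^{M/2}$ (Dasgupta and Gupta 2003, Lemma 2.2). Take a $\zeta$-net of the sphere with at most $(3/\zeta)^n$ points. If $\lambda_{\min}(P_A)\le\zeta^2$, some net point has $\|P_ju\|\le(1+\sqrt p)\zeta$ for all $j\in A$. Hence
$$\mathbb P_0\{\lambda_{\min}(P_A)\le\zeta^2\}\le(3/\zeta)^n(C\zeta)^{kM}\le(C\zeta^\tau)^n .$$
Since $\mathcal I$ is fixed, (7) makes the corresponding $\mathbb P$-probability as small as required when $\zeta$ is small.

We work on these events. By compactness, conclusions proved along every convergent sequence $M/n$ hold uniformly in $M$.

*Step 2: the cost to order $n^2$.* Suppose $x\ge1$. The $R$-transform of the Bernoulli$(\gamma)$ law satisfies $wR(w)^2+(1-w)R(w)=\gamma$. Since $R$-transforms add under free convolution, the Cauchy transform $w=\int(z-\lambda)^{-1}d\mu(\lambda)$ satisfies $z=kR(w)+1/w$. Eliminating $R$ gives a polynomial identity, which extends by analyticity to all $z=-y<0$. With $t=1-zw=\int\lambda/(\lambda+y)\,d\mu(\lambda)$, it reads
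$$y=\frac{(1-t)(x-t)}{t(1-t/k)}.$$
In particular $t\to1$ as $y\to0$, so $\mu$ has no atom at zero.

Let $\lambda\sim\mu$, and let $\xi$ be independent of $\lambda$ with $\Pr(\xi>y)=1/(1+y)$. Then $t=\Pr(\lambda\xi>y)$ and $\mathbb E\log\xi=0$. Integrating the quantile function gives
$$\int\log\lambda\,d\mu(\lambda)=\int_0^1\log y\,dt=\log x-J(1/x)+J(1/k).$$
This is a case of the $S$-transform formula in Haagerup and Möller (2013).

Let $\lambda_1,\dots,\lambda_r$ be the largest eigenvalues of $P_A$. We have $r/n\to1$ and
$$D(A)=r\log\frac{1+s}{n}-\sum_{i\le r}\log(\lambda_i+1/n).$$
Replace $1/n$ by a fixed $\zeta>0$, apply (b), and let $\zeta\downarrow0$. This gives $\liminf D(A)/n\ge J(1/x)-J(1/k)$. If $x>1+\tau$, then (b) and (c) show that $D(A)/n$ converges to this bound. By (3), (5) and $r\le n$,
$$K(A)\le\tfrac14n^2\{2\log n+h(x)+o(1)\},\quad\text{with equality if }x>1+\tau, \tag{16}$$
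where
$$h(x)=\log x-\psi(1/x)-2(1+x)\{J(1/x)-J(\gamma/x)\}.$$

The function $h$ is strictly concave on $[1,\infty)$. Indeed, $\psi(1/x)$ has second derivative $2\log(1+1/x)-2/x+1/x^2\ge0$. Also
$$(1+x)\{J(1/x)-J(\gamma/x)\}=\sum_{l\ge1}\frac{1-\gamma^l}{l(l+1)}\big(x^{-l}+x^{1-l}\big)$$
is a sum of convex functions.

*Step 3: only two graphs compete.* Let $G$ be neither empty nor complete. By (a), $K(G)/(\frac12n^2\log n)$ has a limit $\sigma(G)$. This limit is $p\gamma^2$ for the empty graph and $\min(1,p\gamma)^2$ for the complete graph.

If every clique has $|C_i|\gamma\le1$, then $\sigma(G)=\{p+2e(G)\}\gamma^2$, which exceeds the value for the empty graph.

Otherwise choose $C_1$ with $|C_1|\gamma>1$. Then
$$\sigma(G)=1+\sum_{i\ge2}\{\min(1,|C_i|\gamma)^2-\min(1,|S_i|\gamma)^2\}.$$
This exceeds the value $1$ for the complete graph unless $|S_i|\gamma\ge1$ for every $i\geq 2$.

In that remaining case every clique properly contains a separator, so $|C_i|\gamma\ge1+\gamma>1+\tau$. Put $V_i=C_1\cup\dots\cup C_i$. By (16),
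$$\frac{4\{K(G)-K(V)\}}{n^2}\ge\sum_{i\ge2}\big[h(|C_i|\gamma)-h(|S_i|\gamma)-h(|V_i|\gamma)+h(|V_{i-1}|\gamma)\big]-o(1).$$
We have $|C_i|-|S_i|=|V_i|-|V_{i-1}|>0$ and $|S_i|<|V_{i-1}|$. Each summand is therefore positive, by strict concavity.

In every case, $G$ costs at least $cn^2$ more than the empty graph or the complete graph. The posterior concentrates on these two graphs, uniformly in $M$.

*Step 4: the crossing.* The log posterior odds of the complete graph against the empty graph are
$$\Delta(M)=p\bar K(M)-K(V)+\tbinom p2\log q .$$
By (a), $\Delta\to-\infty$ if $p\gamma^2<1$ and $\Delta\to+\infty$ if $p\gamma^2>1$. It remains to study the window $|M/n-p^{-1/2}|\le1/(8p)$, in which (c) applies to $V$.

Increase $M$ by one. For $d$ of order $n$ we have $g(d+1)-g(d)=\frac n2\log n+O(n)$, so the terms of $\Delta$ involving $g$ change by $O(n)$. The terms involving $\log(2e)$ cancel. The determinant term of $p\bar K(M)$ increases by $\frac p2(n+2M)\log n+O(n)$.

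The matrix $W_V$ gains $p$ terms of the form $nuu^T$ with $\|u\|=1$. By (c), $\log|W_V|$ increases by at most $p\log(1+1/\lambda_*)$. Since $\log|W_V|\le n\log(1+pn)$, the determinant term of $K(V)$ increases by at most $\frac p2n\log n+O(n)$. Therefore
$$\Delta(M+1)-\Delta(M)\ge pM\log n-O(n)\ge cn\log n .$$

Let $\widehat M$ minimize $|\Delta|$ over the window. Within the window, $\Delta\le-cn\log n$ below $\widehat M$ and $\Delta\ge cn\log n$ above it. Together with Step 3, this proves the concentration claims and shows that $\widehat M/n\to p^{-1/2}$.

Finally, when $M/n\to p^{-1/2}$, equations (3) and (16) give
$$4\Delta(M)/n^2=2(pM^2/n^2-1)\log n-4a_p+o(1).$$
Apply this at $\widehat M-1$ and $\widehat M+1$, where $\Delta$ has opposite signs. We obtain $p\widehat M^2/n^2=1+\{2a_p+o(1)\}/\log n$, which is the stated expansion. Since $\eta$ was arbitrary, the theorem follows. $\Box$
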